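# The Price of Pruning in Risk-Sensitive POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Functional value iteration solves finite-horizon Risk-Sensitive POMDPs by maintaining piecewise bilinear functions of belief and wealth and discarding the dominated ones. When rewards are not observed, however, the agent does not know its wealth, and a dominated function may belong to the optimal policy. This paper determines how much pruning can lose. Utility functions are continuous, strictly increasing and piecewise linear, and utility is measured from the wealth obtained by receiving the smallest reward in every epoch. There are three results: (i) For concave utility functions with $K$ pieces, pruning loses at most a factor $K$ at any horizon, and $K$ is the best bound for this class. (ii) Testing $m$ suitable wealth levels jointly improves this factor to $1+\lceil (K-1)/m\rceil$, and no choice of $m$ levels improves it below $K/m$. (iii) The worst-case loss of each individual utility function has an exact variational formula. In particular, the loss is positive for every nonlinear utility function, and for a concave one, testing a single wealth level has the same worst case as testing each level in turn.

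**Keywords:** POMDPs, Utility Theory, Dominance, Approximation Ratio

## 1. INTRODUCTION

Exact POMDP solvers rely on pruning: a plan that is beaten at every belief is dropped before the next backup [3]. Marecki and Varakantham [11] carried this idea over to agents that maximize the expected utility of their final wealth. They represent each plan by a piecewise bilinear function of belief and wealth, and drop it if it is beaten at every belief–wealth pair.

Dropping such a plan is harmless if the agent knows its wealth when the plan would start. Yet in the model as defined in [11], rewards depend on the hidden state and plans see only observations. The agent then holds a joint distribution over states and wealth levels [2], and a plan that loses at every known wealth may win at an unknown one. Since pruning is repeated in every epoch, the damage could compound. We ask: *what fraction of the optimal expected utility survives?*

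We first prove a horizon-independent guarantee for concave piecewise linear utility functions, and show how it improves when the dominance test is enlarged. Next, we give lower bounds that match it exactly for the original test, and to within an additive 2 for the enlarged ones. Finally, we characterize the worst case for each continuous, strictly increasing, piecewise linear utility function. The results for the original test also hold for the linear programming relaxation that [11] calls error-free.

## 2. MOTIVATION

Consider an investor with utility $U(x)=x+\min(x,4)$. An earlier investment has paid either 0 or 4, with equal probability, and she does not know which. She must now choose one of three assets. The table shows the gain in expected utility from each, where $g=\max(4-w,0)$.

| Asset | Payoff | Gain at known wealth $w$ | Actual gain |
|---|---|---|---|
| Bond | 2 for sure | $2+\min(2,g)$ | 3.0 |
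| Stock | 15 with probability 0.2 | $3+0.2g$ | 3.4 |
| Venture | 64 with probability 0.05 | $3.2+0.05g$ | 3.3 |

The venture beats the stock when $g<4/3$, and the bond beats it when $g>5/4$. The stock is therefore dominated, although it is the only optimal choice. The loss here is small, but we will see that repeated losses of this kind accumulate.

## 3. PRUNING IN RISK-SENSITIVE POMDPS

### 3.1 Model

As in [11], there are finite sets $S,A,Z$ of states, actions and observations, transition probabilities $P(s'|s,a)$, observation probabilities $O(z|a,s')$, rewards $R(s,a)$ and a horizon $N$. The agent starts with belief $b_0$ and a known wealth. A *plan* (a point-based policy in [11]) maps observation histories to actions.

We subtract the smallest reward from all rewards and translate the utility function $U$ accordingly. Thus $R\ge0$, the initial wealth is 0, and $U(0)=0$. All ratios refer to this normalization.

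Throughout, $U$ is continuous on $[0,\infty)$ and has $K$ linear pieces with positive slopes $C_1,\dots,C_K$. The pieces begin at $0=c_0<c_1<\dots<c_{K-1}=:c$. We write $\underline C$ and $\overline C$ for the smallest and largest slope.

If a plan returns the total reward $Y_s$ from state $s$, its value function is
$$v(b,w)=\sum_s b(s)\,\mathbb E\,U(w+Y_s).$$
This is Equation (5) of [11]. It is what their coefficient updates (19), (9), (21), (24) compute, once the factor $P(z|b,a)$ is cancelled between the first two. We analyze that algorithm. Their recursion (3), which credits expected rewards to wealth, is not used here.

### 3.2 Dominance Tests

An agent with wealth $w$ values a further reward $y$ at $\phi_w(y):=U(w+y)-U(w)$. Define
$$\Psi_{\rm sure}=\{\phi_w: w\ge0\},\qquad \Psi_{\rm ind}=\{\mathbb E\,\phi_W: W\ge0\text{ random}\}.$$
Every $\psi\in\Psi_{\rm ind}$ vanishes at 0, has slopes in $[\underline C,\overline C]$, and has slope $C_K$ beyond $c$. Both sets are compact in the uniform distance, because $\phi_w=\phi_c$ for $w\ge c$.

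For nonempty $\Psi\subseteq\Psi_{\rm ind}$, a *$(\Psi,m)$-test* is a list of functions
$$f_s=\sum_{i=1}^m b_i(s)\,\psi_i\quad(s\in S),\qquad b_i(s)\ge0,\quad \psi_i\in\Psi .$$
It gives a plan the *score* $\sum_s\mathbb E f_s(Y_s)$. Four cases are of interest.

- $(\{U\},1)$-tests are the usual POMDP dominance tests, applied at wealth 0.
- $(\Psi_{\rm sure},1)$-tests are the belief–wealth pairs of Program (16) in [11].
- $(\Psi_{\rm sure},m)$-tests are joint distributions over states and at most $m$ wealth levels. If the levels are fixed in advance, testing dominance is a linear program in $m|S|$ variables.
- $(\Psi_{\rm ind},m)$-tests are mixtures of $m$ distributions under each of which state and wealth are independent.

*Pruning* examines plans one at a time, in any order. It deletes a plan unless some test scores it strictly above all others still present. Hence it preserves the best score of every test.

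The algorithm builds sets of plans $\mathcal V^N,\dots,\mathcal V^0$, starting from the empty plan. For each action it forms *continuations*, which choose a plan of $\mathcal V^{n+1}$ for each observation. These may be pruned before the immediate reward is added (stages 1 and 3 of [11]). The reward is then added, and the union over actions is pruned to give $\mathcal V^n$.

Let ALG be the largest expected utility from $b_0$ of a plan in $\mathcal V^0$, and OPT the largest over all plans. The *ratio* $\rho(U;\Psi,m)$ is the supremum of OPT/ALG over all POMDPs with $\mathrm{OPT}>0$, all horizons and all pruning orders.

*Relaxed pruning* uses Program (17) of [11]. Its tests are $f_s=b(s)\phi_{w_s}$, where all $w_s$ lie in one interval on which every value function is bilinear. These include the $(\Psi_{\rm sure},1)$-tests.

## 4. BOUNDING THE LOSS

**Theorem 1.** *Let $U$ be concave and $m\ge1$. There is a set of at most $m$ wealth levels, depending only on $U$ and $m$, such that if $\Psi$ contains $\phi_w$ for each of them, then*
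$$\rho(U;\Psi,m)\le \Lambda:=1+\lceil (K-1)/m\rceil .$$
*For $m=1$ the only level is 0. In particular, both the exact and the relaxed pruning of [11] satisfy $\mathrm{ALG}\ge \mathrm{OPT}/K$.*

*Proof.* We construct functions $f_w$, $w\ge0$, each a nonnegative combination of the tested functions, such that $f_0=\Lambda U$ and
$$f_w(r+y)\ \ge\ U(w+r)-U(w)+f_{w+r}(y)\qquad(w,r,y\ge0).\tag{1}$$
Assign $f_w$ to every trajectory of an optimal plan that has accumulated wealth $w$. The increments of $U$ telescope, so Lemma 1 in the Appendix gives $\Lambda\cdot\mathrm{ALG}\ge\mathrm{OPT}$.

If $K=1$, take $f_w=U$. Otherwise split the $K-1$ bounded pieces into $m'\le m$ consecutive groups of at most $\Lambda-1$ pieces, with endpoints $0=w_0<\dots<w_{m'}=c$. The tested levels are $w_0,\dots,w_{m'-1}$. Put $g_i=\phi_{w_i}$ for $i<m'$, and $g_{m'}=0$. Concavity gives $g_i\ge g_{i+1}$.

On $[w_i,w_{i+1})$, let $\lambda(w)$ start at $\Lambda$ and fall linearly by 1 across each piece, so that $\lambda\ge1$. Define
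$$f_w=\lambda(w)\,g_i+(\Lambda-\lambda(w))\,g_{i+1}.$$
For $w\ge c$ put $f_w=g_{m'-1}$. At the endpoints of groups, $f_w$ can only jump downward.

Inequality (1) follows if
$$h(t)=U(w+t)+f_{w+t}(r+y-t)\tag{2}$$
is nonincreasing on $[0,r]$. Write $u=r+y-t$, and suppose that $w+t$ lies in the bounded piece $k$, within group $i$. Then $f_{w+t}'(u)\ge U'(w_i+u)$. Also,
$$g_i(u)-g_{i+1}(u)\ \ge\ \phi_{c_{k-1}}(u)-\phi_{c_k}(u)=\int_{c_{k-1}}^{c_k}\big(C_k-U'(x+u)\big)\,dx\ \ge\ (c_k-c_{k-1})\big(C_k-U'(w_i+u)\big).$$
Therefore, except at finitely many points,
$$h'(t)=C_k-\frac{g_i(u)-g_{i+1}(u)}{c_k-c_{k-1}}-f_{w+t}'(u)\le0 .$$
For $w+t>c$ we have $h'(t)=C_k-g_{m'-1}'(u)\le0$. This proves (1). □

## 5. ATTAINING THE LOSS

### 5.1 Chains and Offers

In the hard instances, the agent can follow a fixed reward process or leave it for a lottery. The lotteries make leaving look better to every test.

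A *reward chain* is a finite Markov chain on layers $S_0,\dots,S_J$, with $J\ge2$ even and an initial distribution on $S_0$. A state in an even layer pays $r_s=0$ and moves at random to the next layer. A state in an odd layer pays $r_s\ge0$ and has a single successor. We keep only states of positive probability, and write $X$ for the total reward.

A *lottery* is a bounded nonnegative random variable. An *offer* at layer $n$ assigns a lottery $Y_s$ to each $s\in S_n$. An offer $Y'$ at layer $n$ *covers* an offer $Y$ at layer $n+1$ *for $\psi$* if
$$\mathbb E\,\psi(Y'_s)\ \ge\ \mathbb E\,\psi(r_s+Y_{s'})\qquad\text{for all }s\in S_n,$$
where $s'$ is the random successor of $s$.

Nonempty, uniformly bounded sets of offers $\mathcal O_0,\dots,\mathcal O_J$ form a *$(\Psi,m)$-menu* if, for all $Y\in\mathcal O_{n+1}$ and $\psi_1,\dots,\psi_m\in\Psi$, a single offer in $\mathcal O_n$ covers $Y$ for every $\psi_i$. The *value* of the menu is $\sup_{Y\in\mathcal O_0}\mathbb E\,U(Y_{s_0})$, where $s_0$ is the random initial state. Lemma 2 in the Appendix turns a menu into a POMDP in which $\mathrm{OPT}\ge\mathbb E\,U(X)$, while ALG is at most the value of the menu plus any prescribed $\epsilon>0$.

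A *long shot* $L_t$ pays a large amount $H$ with probability $t/(C_KH)$, and otherwise nothing. For $\psi\in\Psi_{\rm ind}$ and $y\ge0$ we have $|\psi(y+H)-\psi(y)-C_KH|\le\overline Cc$. Hence
$$\big|\mathbb E\,\psi(y+L_t)-\psi(y)-t\big|\le\eta t,\qquad \eta:=\overline Cc/(C_KH).\tag{3}$$
If $U$ is concave, the expression inside the absolute value is nonnegative.

### 5.2 The Lower Bound

**Theorem 2.** *For all $K,m\ge1$ and $\epsilon>0$ there are a concave $U$ with $K$ pieces and a POMDP with one observation such that $(\Psi,m)$-pruning gives $\mathrm{OPT}/\mathrm{ALG}\ge K/m-\epsilon$, for every nonempty $\Psi\subseteq\Psi_{\rm ind}$ and every pruning order. For $m=1$ the same holds for relaxed pruning.*

*Proof.* We proceed in three stages.

**Stage 1: The utility function.** Fix a large $B$. Let $\ell_0=0$ and $\ell_k=B^{2k}$ for $k\ge1$. Give $U$ the slopes $C_k=B^{-k}$ and the kinks $\ell_1,\dots,\ell_{K-1}$. Then $B\,U'(B^2x)\ge U'(x)$ for almost all $x$. By concavity, for $k\ge1$,
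$$\phi_w(\ell_{k+1})\ \ge\ \phi_{B^2w}(B^2\ell_k)=B^2\int_w^{w+\ell_k}U'(B^2x)\,dx\ \ge\ B\,\phi_w(\ell_k).$$
So for every $\psi\in\Psi_{\rm ind}$, the numbers $e_k=\psi(\ell_k)/B^k$ are nondecreasing, with $e_0=0$ and $e_K\le U(\ell_K)/B^K\le B/(B-1)$. Setting $d_k(\psi)=e_{k+1}-e_k+1/B$, we obtain
$$d_k(\psi)\ge0,\qquad \sum_{k=0}^{K-1}d_k(\psi)\le\Delta:=\frac B{B-1}+\frac KB.\tag{4}$$

**Stage 2: The chain.** A state has an integer level or is *dead*. The initial level is uniform on $\{1-T,\dots,0\}$, and there are $T+K-1$ rounds of two layers each.

In the even layer of a round, level $k$ advances to $k+1$ with probability $q_k$ and otherwise dies. Here $q_k=1$ for $k\le0$, $q_k=1/B$ for $1\le k<K$, and $q_K=0$. In the odd layer, the level stays the same, level $k\ge1$ pays $\ell_k$, and other states pay nothing. Dead states stay dead.

Level $k\ge1$ is reached with probability $B^{1-k}$, so
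$$\mathbb E\,U(X)\ \ge\ \sum_{k=1}^K B^{1-k}\big(U(\ell_k)-U(\ell_{k-1})\big)\ \ge\ KB(1-B^{-2}).\tag{5}$$
The probability $p(s)$ of an even-layer state of level $0\le k<K$ satisfies $p(s)q_k\le B^{-k}/T$.

**Stage 3: The menu.** Let $y_s=\ell_k$ if $s$ has level $1\le k<K$, and $y_s=0$ otherwise. The offers at layer $2j$ are all vectors $(y_s+L_{t_s})_s$ with $t_s\ge0$ and $\sum_sp(s)t_s\le\beta_j$, where
$$\beta_{T+K-1}=0,\qquad \beta_j=(1+\eta)\beta_{j+1}+mB\Delta/T.$$
For $\eta\le1$ the $t_s$ are bounded independently of $H$, so these long shots exist when $H$ is large. The offers at an odd layer are those of the next layer with $r_s$ added, and they trivially cover them.

Now fix an offer $(y_s+L_{t_s})_s$ at layer $2j+2$ and functions $\psi_1,\dots,\psi_m$. Consider a state $s$ of layer $2j$ with level $0\le k<K$. If it advances, it receives $\ell_{k+1}$ from the chain. When $k+1<K$ it receives another $\ell_{k+1}$ from the offer, and this second amount falls where every $\psi$ has slope at most $B^{-k-2}$. The expected $\psi$-value of these sure amounts is thus at most
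$$q_k\big(\psi(\ell_{k+1})+B^k\big)=\psi(y_s)+q_kB^{k+1}d_k(\psi).$$
All other states receive no sure amount.

Let $s''$ be the state two steps after $s$, and set
$$t'_s=(1+\eta)\,\mathbb E[t_{s''}\mid s]+q_kB^{k+1}\sum_{i=1}^m d_k(\psi_i),$$
omitting the second term unless $s$ has level $0\le k<K$. By (3) and concavity, $(y_s+L_{t'_s})_s$ covers the corresponding offer at layer $2j+1$ for every $\psi_i$. By (4), $\sum_s p(s)t'_s\le\beta_j$. We therefore have a $(\Psi_{\rm ind},m)$-menu.

At layer 0 all $y_s$ vanish. The value of the menu is thus at most $(1+\eta)\beta_0$, which tends to $mB\Delta(T+K-1)/T$ as $H\to\infty$. Compare this with (5), let $B,T\to\infty$, and apply Lemma 2. □

Theorems 1 and 2 show that the worst-case ratio of the algorithm in [11], over concave utility functions with $K$ pieces, is exactly $K$.

## 6. THE RATIO OF A GIVEN UTILITY FUNCTION

### 6.1 An Exact Formula

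We now take $m=1$ and drop concavity. A *reward tree* is a reward chain with a single initial state, the root, in which every other state has one predecessor. A *$\psi$-substitution* is a sequence of offers $Y^0,\dots,Y^J$, with $Y^J=0$, each of which covers the next for $\psi$. Define
$$D_\psi=\inf\{\mathbb E\,U(Y^0): (Y^0,\dots,Y^J)\text{ is a $\psi$-substitution}\}.$$
This is the least that the tree can be worth after its subtrees have been traded, from the leaves upward, for lotteries that $\psi$ likes at least as much.

**Theorem 3.** *For every nonempty compact $\Psi\subseteq\Psi_{\rm ind}$,*
$$\rho(U;\Psi,1)=\sup\ \frac{\mathbb E\,U(X)}{\sup_{\psi\in\Psi}D_\psi},$$
*where the outer supremum is over reward trees with $\mathbb EX>0$. Relaxed pruning has the ratio $\rho(U;\Psi_{\rm sure},1)$.*

The formula uses one $\psi$ for the whole tree, although the algorithm may use a different $\psi$ in every epoch. The main part of the proof shows that this freedom has no worst-case value.

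*Proof.* **Stage 1: The upper bound.** Unfold the trajectories of an optimal plan into a reward tree, with one odd-layer node for each trajectory $x$ of fewer than $N$ steps. Then $\mathbb E\,U(X)=\mathrm{OPT}$. Fix $\psi\in\Psi$ and put
$$\Phi_r(v)=\inf\{\mathbb E\,\psi(r+Y): Y\text{ a lottery},\ \mathbb E\,\psi(Y)\ge v\}.$$
This function is finite, nondecreasing and convex on $\mathbb R$, hence continuous. Define $v_x=\Phi_{r_x}(\bar v_x)$ by backward induction, where $\bar v_x$ is the mean of $v_{x'}$ over the one-step extensions $x'$ of $x$, and is 0 in the last epoch. Let $v^*$ be the mean of $v_x$ in epoch 0.

Take a supporting line $\alpha_x+\beta_xv$ of $\Phi_{r_x}$ at $\bar v_x$. Then $\beta_x\ge0$, $v_x=\alpha_x+\beta_x\bar v_x$, and
$$\psi(r_x+y)\ge\alpha_x+\beta_x\psi(y)\qquad(y\ge0).$$
Let $\lambda_x$ be the product of the $\beta$'s over the proper prefixes of $x$. Lemma 1, applied with the functions $\lambda_x\psi$ and the numbers $\lambda_x\alpha_x$, gives a plan in $\mathcal V^0$ whose return $Y$ satisfies $\mathbb E\,\psi(Y)\ge v^*$.

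By backward induction, the subtree at each $x$ has $\psi$-substitutions whose top lottery has $\psi$-value at most $v_x+o(1)$. Indeed, give the successor of $x$ a lottery that nearly attains $\Phi_{r_x}$ at a point slightly above $\bar v_x$ (or 0, if it is a leaf), and give $x$ that lottery plus $r_x$. Thus, for every $\epsilon>0$, $Y+\epsilon$ is the root lottery of a $\psi$-substitution. It follows that $D_\psi\le\mathbb E\,U(Y)\le\mathrm{ALG}$. This also applies to relaxed pruning when $\Psi=\Psi_{\rm sure}$.

**Stage 2: Charging for a change of test.** For the lower bound, fix a tree of depth $J$, put $D=\sup_{\psi\in\Psi} D_\psi$, and let $\epsilon>0$ be small.

Each $\psi\in\Psi$ has a substitution with $\mathbb E\,U(Y^0)\le D+\epsilon$ in which all inequalities are strict. To get strictness, add small constants $\kappa_n$ to the offers, with $\kappa_J=0$ and $\underline C\kappa_n>\overline C\kappa_{n+1}$. Such a substitution remains valid on a neighborhood of $\psi$. By compactness and the Lebesgue number lemma, there are finitely many of them, $(Y^{i,n})_{n\le J}$, and a $\zeta>0$, such that on every ball of radius $J\zeta$ in $\Psi$ one of them is valid throughout.

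Let $G_J$ bound all their lotteries, and put $G_n=G_J+(J-n)\max_s r_s$.

Let $\|\cdot\|$ be the norm of $L^2[0,c+1]$, and let $\sigma_\psi$ be the measure on $[0,c+1]$ with density $\psi/\|\psi\|$. Its mass is at most $\sqrt{c+1}$. By Cauchy–Schwarz, for $\psi,\chi\in\Psi$,
$$\int\chi\,d\sigma_\psi\ \le\ \|\chi\|=\int\chi\,d\sigma_\chi.\tag{6}$$
Equality forces $\chi=\psi$, since both have slope $C_K$ beyond $c$. By compactness there is $\gamma\in(0,1)$ such that
$$\int\chi\,d\sigma_\psi\le(1-\gamma)\|\chi\|\qquad\text{whenever }\|\chi-\psi\|_\infty\ge\zeta.\tag{7}$$
Choose $M$ so large that $q:=1/(3M)$ satisfies
$$q\,\overline C\,G_1\le\gamma\epsilon\min_{\psi\in\Psi}\|\psi\|.\tag{8}$$

**Stage 3: The chain and its offers.** The chain has $M$ blocks of $J$ steps and begins in a *waiting* state, which pays nothing. At layer $jJ$, for $0\le j<M$, the waiting state makes the transition of the tree's root with conditional probability $q/(1-jq)$. Otherwise it waits through the block. After the tree ends, the chain stays in a finished state, which pays nothing and is offered nothing.

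The tree thus starts in each block with probability $q$, and the expected utility of the chain is one third of that of the tree.

The waiting state always has probability at least $2/3$. We specify its lottery by a *stake*, a measure of mass at most $2/3$. The law of the lottery is the stake divided by the probability of waiting, with the remaining mass at 0. A *ledger* $\xi$ is a sum of measures of the form $q\cdot\mathrm{Law}(Y^{i,0})$.

At layer $jJ+n$, with $1\le n\le J$, the ledger has at most $M-j-1$ terms. Each offer carries a label $\psi\in\Psi$ and is of one of two kinds.

- A *regular* offer $(\xi,\psi,i)$ gives $Y^{i,n}$ to the tree states and has stake $\xi+\epsilon\sigma_\psi$. It is allowed if substitution $i$ is valid on the ball of radius $n\zeta$ around $\psi$.
- A *generous* offer $(\xi,\psi)$ gives the sure amount $G_n$ to the tree states and has stake $\xi+(1-\gamma)\epsilon\sigma_\psi$. It is allowed if $n<J$.

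At a block boundary $jJ>0$, the offers therefore consist only of a stake $\xi+\epsilon\sigma_\psi$, with any label and at most $M-j$ ledger terms. We use the same description at layer 0. All stakes have mass at most $2/3$ when $\epsilon$ is small.

**Stage 4: These offers form a menu.** Take an offer at layer $jJ+n$ with label $\psi$, and a function $\chi\in\Psi$. Call the offer *near* if it is regular and $\|\chi-\psi\|_\infty<\zeta$. By (6) and (7), the integral of $\chi$ against its stake is at most $\int\chi\,d\xi+\epsilon\|\chi\|$ if it is near, and at most $\int\chi\,d\xi+(1-\gamma)\epsilon\|\chi\|$ otherwise. We cover it for $\chi$ as follows.

- If $n\ge2$ and the offer is near, use the regular offer $(\xi,\chi,i)$. It is allowed by the triangle inequality.
- If $n\ge2$ and the offer is not near, use the generous offer $(\xi,\chi)$.
- If $n=1$ and the offer is near, then substitution $i$ is valid for $\chi$. Use the boundary offer with label $\chi$ and ledger $\xi+q\cdot\mathrm{Law}(Y^{i,0})$.
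- If $n=1$ and the offer is not near, entering the tree contributes at most $q\overline CG_1$. By (8), the boundary offer with label $\chi$ and ledger $\xi$ suffices.

The value of this $(\Psi,1)$-menu is at most $(D+\epsilon)/3+\epsilon\|U\|$. Applying Lemma 2 and letting $\epsilon\to0$ completes the proof. □

### 6.2 Consequences

**Corollary 1.** *Let $\Psi\subseteq\Psi_{\rm ind}$ be compact and contain $U$, and let $\rho=\rho(U;\Psi,1)$. The following statements hold for $\rho$, and also for the ratio of relaxed pruning.*

1. *$\rho=1$ if and only if $U$ is linear.*
2. *If $U$ is concave, then $\rho=\rho(U;\{U\},1)$.*
3. *If $U$ has two pieces and $\delta=C_2/C_1<1$, then $\rho=\big(1-(1-\delta)e^{-\delta}\big)/\delta$.*
4. *If $U$ is convex, then $\rho=C_K/C_1$.*

*Proof.* By (3), the root lottery of a substitution can be replaced by a long shot. Hence
$$D_\psi\le\mathbb E\,\psi(Y^0)\quad\text{for every $\psi$-substitution.}\tag{9}$$

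*Claim 1.* The linear case is Theorem 1. Otherwise $U(r)\ne C_Kr$ for some $r>0$.

Suppose that $U(r)<C_Kr$. Take the tree that, with probability $1/j$, pays $r$ in each of $j$ rounds. Then $\mathbb E\,U(X)\to C_Kr$ as $j\to\infty$. Working backward, trade the last $i$ payments for $L_t$ with $t$ slightly above $i\psi(r)$. The root can then receive a sure amount slightly above $r$. So $D_\psi\le U(r)$ for every $\psi$, and
$$\rho\ge C_Kr/U(r)>1.\tag{10}$$

Suppose that $U(r)>C_Kr$. Take the tree that pays $r$ and then $L_t$, with $t=2\overline Cc$ and $\eta\le1/2$. Trade $L_t$ for the sure amount $y$ with $\psi(y)=\mathbb E\,\psi(L_t)$. Since $y\ge c$, inequality (9) gives $D_\psi\le(1+\eta)t+C_Kr$. On the other hand, $\mathbb E\,U(X)\ge(1-\eta)t+U(r)$, which is larger when $\eta$ is small.

*Claim 2.* For $\psi\in\Psi_{\rm ind}$ we have $\psi'\le U'$, so $\tau=\psi^{-1}\circ U$ satisfies $\tau(y)\ge y$. By concavity,
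$$\psi(r+\tau(y))\le U(y)+U(r+\tau(y))-U(\tau(y))\le U(r+y).$$
Applying $\tau$ to every lottery therefore turns a $U$-substitution into a $\psi$-substitution. By (9), $D_\psi\le D_U$, and Theorem 3 gives the claim.

*Claim 3.* Rescale so that $c_1=C_1=1$. Put $\lambda(w)=\big(1-(1-\delta)e^{-\delta(1-w)}\big)/\delta$ for $w\le1$, and $\lambda(w)=1$ for $w>1$. Then $\lambda\ge1$, and $-\lambda'=1-\delta\lambda\ge0$ on $(0,1)$. Checking $u<1$ and $u>1$ separately gives
$$\lambda(w)U'(u)-\lambda'(w)U(u)\ge U'(w).$$
So (2) is nonincreasing for $f_w=\lambda(w)U$, and $\rho\le\lambda(0)$ follows as in Theorem 1.

For the converse, take $j$ successive payments of $1/j$. Before each, the process survives with probability $p=1/(1+\delta/j)$. If it survives all of them, it pays $L_{1/(1+\eta)}$. Offer the sure amount 1 at the root and after each small payment, and $1+1/j$ at each small payment. Since $p\,U(1+1/j)=1$, this yields a $U$-substitution, so $D_U\le1$. Meanwhile, as $j,H\to\infty$,
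$$\mathbb E\,U(X)=\frac1j\sum_{i=1}^jp^i+\frac{p^j}{1+\eta}\ \longrightarrow\ \frac{1-e^{-\delta}}\delta+e^{-\delta}=\lambda(0).$$
Theorem 3 and Claim 2 give $\rho\ge\lambda(0)$.

*Claim 4.* We have $U(r+y)\ge C_1r+U(y)$ and $U(x)\le C_Kx$, so Lemma 1 gives $\rho\le C_K/C_1$. For $K\ge2$, inequality (10) with $r=c_1$ gives the converse. □

For example, an investor who weighs losses below a target twice as heavily as gains above it has $\rho=2-e^{-1/2}\approx1.39$. For convex $U$, the ratio $C_K/C_1$ is already guaranteed by maximizing expected reward and ignoring risk.

## 7. CONCLUSIONS AND RELATED WORK

With unobserved rewards, belief–wealth pruning is an approximation algorithm whose worst-case ratio over concave utility functions with $K$ pieces is exactly $K$. For such utility functions, scanning the wealth axis does not improve the worst case. Testing $m$ levels jointly does, and brings it to between $K/m$ and $K/m+2$. These results concern solution quality only. They do not bound the number of retained plans, and the hard instances can be large. The exact ratio for $m\ge2$ remains open.

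Functional value iteration for MDPs is due to Liu and Koenig [10]. Its extension to POMDPs, including the two pruning programs studied here, is due to Marecki and Varakantham [11]. Bäuerle and Rieder [2] identified the joint law of state and accumulated cost as an information state. Hou, Yeoh and Varakantham [7] treat observed and unobserved costs separately for a threshold objective. Afsardeir et al. [1] obtain a finite-dimensional state for sums of exponentials, and an early version of their paper reads [11] as assuming observed costs. The need to track uncertain wealth is thus known. We are not aware of an earlier bound, in either direction, on the loss from pruning without doing so.

The closest results in spirit concern risk measures. Hau et al. [6] show that several dynamic programming decompositions believed to be exact are suboptimal. Iancu, Petrik and Subramanian [8] study the best factors between static and nested coherent risk measures. Among the tools used here, the recursion $\Phi_r$ is a relative of the recursive utilities of Kreps and Porteus [9]. The weights in Theorem 1 spread a budget across wealth scales, as in one-way trading [4], and inequality (6) is the spherical scoring rule [5].

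## APPENDIX

Fix a plan $\pi^*$. A *trajectory* is a sequence $x=(s_0,z_1,s_1,\dots,z_n,s_n)$ of positive probability under $\pi^*$. For $n<N$, let $r_x$ be the reward that $\pi^*$ collects next.

**Lemma 1.** *Suppose that pruning preserves the best score of every $(\{\psi_1,\dots,\psi_m\},m)$-test. Assign to each trajectory $x$ a nonnegative combination $f_x$ of $\psi_1,\dots,\psi_m$. Assume that all trajectories in epoch 0 receive the same function $f$, that all one-step extensions of $x$ receive the same function $f_x^+$, and that*
$$f_x(r_x+y)\ge\alpha_x+f_x^+(y)\qquad(y\ge0)$$
*for some numbers $\alpha_x$. Then some plan in $\mathcal V^0$ has a return $Y$ from $b_0$ with $\mathbb Ef(Y)\ge\mathbb E\sum_{n<N}\alpha_{x_n}$, where $x_n$ is the trajectory of $\pi^*$ at epoch $n$.*

*Proof.* For an observation history $h$ of length $n$, let $F^h_s=\sum_x\Pr(x)f_x$, summed over trajectories that have observations $h$ and end in $s$. Define $\widetilde F^h_s$ in the same way from $f_x^+$. Both are tests. Let $Q(h)$ be the best $F^h$-score in $\mathcal V^n$, so that $Q(h)=0$ when $n=N$.

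Let $n<N$ and $a=\pi^*(h)$. Then
$$F^{hz}_{s'}=\sum_sP(s'|s,a)\,O(z|a,s')\,\widetilde F^h_s.$$
Hence the continuation that chooses an $F^{hz}$-best plan after each $z$ has $\widetilde F^h$-score $\sum_zQ(hz)$. A continuation with at least this score survives the intermediate pruning. Adding the reward of $a$ and using the assumed inequality gives a candidate whose $F^h$-score is at least the right side of
$$Q(h)\ \ge\ \sum_{x\text{ with observations }h}\Pr(x)\,\alpha_x+\sum_zQ(hz).$$
The final pruning preserves the best $F^h$-score, so this inequality holds. Summing it over all histories proves the lemma. □

**Lemma 2.** *Given a reward chain, a $(\Psi,m)$-menu of value $V$, and $\epsilon>0$, there is a POMDP with one observation in which $\mathrm{OPT}\ge\mathbb E\,U(X)$ and $\mathrm{ALG}\le V+\epsilon$. This holds for $(\Psi',m)$-pruning, for every nonempty $\Psi'\subseteq\Psi$ and every order. If $\Psi\supseteq\Psi_{\rm sure}$, it also holds for relaxed pruning.*

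*Proof.* Add a small constant $\kappa_n>0$ to all lotteries at layer $n$, with $\underline C\kappa_n>\overline C\kappa_{n+1}$. Every covering inequality then has a uniform positive margin. The lotteries are uniformly bounded and every $\psi$ is $\overline C$-Lipschitz, so we can round payoffs and probabilities to fine grids. This leaves finitely many offers, with finitely many positive payoffs, strict covering inequalities, and value at most $V+\epsilon$.

The POMDP has the states of the chain, a sink, and a state $[y]$ for each payoff $y$. Under every action, $[y]$ pays $y$ and moves to the sink, which is absorbing and pays nothing. There are two kinds of action.

- For $n<J$, the action $\mathrm{go}_n$ pays $r_s$ in a state $s\in S_n$ and follows the chain.
- For $Y\in\mathcal O_n$, the action $\mathrm{take}_Y$ pays nothing in $s\in S_n$ and moves to $[y]$, with $y$ drawn from $Y_s$.

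In chain states of any other layer, these actions pay nothing and move to the sink. The horizon is $J$, and $b_0$ is the initial distribution of the chain. Following the chain shows that $\mathrm{OPT}\ge\mathbb E\,U(X)$. All plans have the same return from states outside the chain.

We show by induction that, when at least two epochs remain, every retained plan begins with a take action. This gives $\mathrm{ALG}\le V+\epsilon$.

Let a candidate $\pi$ consist of $\mathrm{go}_n$ followed by a retained plan $\pi'$. By induction, $\pi'$ begins with a take action or is a single go action. Its return on $S_{n+1}$ is therefore one of the following: an offer of $\mathcal O_{n+1}$, zero, or the rewards $r_{s'}$ with $n+1$ odd.

In each case, for any $\psi_1,\dots,\psi_m\in\Psi$, some offer of $\mathcal O_n$ strictly covers this return for all the $\psi_i$. The first two cases follow from the menu property and monotonicity. In the third, choose $Y\in\mathcal O_{n+1}$ that covers some offer of $\mathcal O_{n+2}$, so that $\mathbb E\,\psi_i(Y_{s'})\ge\psi_i(r_{s'})$. Layer $n$ pays nothing, so an offer that strictly covers $Y$ works.

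Consequently, a test with weight on $S_n$ scores some take action strictly above $\pi$. So does a test with weight on other chain layers but none on $S_n$, because $\pi$ returns zero there and all payoffs are positive. A test with no weight on the chain scores all plans equally. Since pruning preserves best scores, $\pi$ is deleted when it is examined.

It remains to treat relaxed pruning. If $K=1$, it coincides with exact pruning. Otherwise, compactness gives $\theta>0$ such that each of the finitely many plans $\pi$ of the above form is beaten by at least $\theta$ by a take action, at every pair $(b,w)$ with $b$ a belief on the chain. Choose a grid of $[0,c]$, including its endpoints, with spacing less than $\theta/(2\overline C)$. Add a state $[y]$ for each grid point $y$.

These states change neither $\theta$ nor any return from $b_0$, but they give every value function a breakpoint at each $c-y$. In a relaxed test, all the $\phi_{w_s}$ are now within uniform distance less than $\theta/2$ of a single $\phi_w$. Relaxed pruning preserves the best score at $(b,w)$. A remaining plan that attains it therefore still beats $\pi$ in the relaxed test, unless the test has no weight on the chain, in which case all plans tie. So $\pi$ is deleted, and the induction goes through as before. □
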